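# How Many Vertices Does a TDD Stability Region Need? Sharp Bounds on Complexity versus Precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ibrahim, Assaad, Sayrac and Ephremides approximate the stability region of a symmetric ON/OFF time division duplex (TDD) cell with $N$ communications, to additive precision $\epsilon$, using order $N^{K_0}$ vertices. At unit peak rate, their exponent $K_0$ can reach about $0.368/\epsilon$. We determine how far any inner polytope can improve on this. Consider all cells with direct and relayed communications, independent links and finitely many bit rates per link. As $\epsilon\to0$ and $N\epsilon\to\infty$, the worst-case number of vertices needed is
$$(N\epsilon)^{(c+o(1))/\epsilon},$$
where $c\approx0.1566$ is defined by a differential equation. If the links may be correlated, the constant becomes $1/4$. For $N^{-3}\le\epsilon\le 8/N$, the worst-case number is $(N\epsilon)^{-N/2}$ up to a factor $2^{O(N)}$. For a symmetric ON/OFF cell whose relayed communications are balanced, we also give the optimal exponent at every fixed $\epsilon$. It is exact when one type of communication is present, and within one when both types are numerous.

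## I. Introduction

In a TDD cell, the uplink and the downlink draw on the same time slots. A packet exchanged by two users of the cell needs one transmission to reach the base station (BS) and another to leave it. The stability region is the set of arrival rates that a scheduler can sustain under this coupling. One way to describe it is to list operating points whose time-sharing covers the region, and the length of the list measures the complexity of the description.

Ibrahim, Assaad, Sayrac and Ephremides [1] study this measure for ON/OFF links. With $N$ communications, of which $K$ are relayed, their exact description has $2^KN!$ points. In a symmetric cell with uplink ON probability $p_s$ and unit rate, they obtain precision $\epsilon$ from at most $2^{K_0}N!/(N-K_0)!$ points, where
$$K_0=\left\lceil 1+\frac{\ln(\epsilon/p_s)}{\ln(1-p_s)}\right\rceil .$$
They give no converse, and their approximation does not cover asymmetric or multi-rate cells. We know of no earlier lower bound for this approximation problem.

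The exact region is well understood in other forms. It is characterized by stationary randomized schedulers [3], and inequalities for it are known for single-hop ON/OFF links [2] and multi-rate links [4]. The same inequalities appear in auction theory [5], where they have a formulation of quadratic size with auxiliary variables [6]. Our lower bounds therefore concern lists of operating points, and not the running time of algorithms.

Convex geometry supplies general upper bounds. Covering the simplex by small cubes takes $(N\epsilon)^{O(1/\epsilon)}$ points [7]. Sparse approximation by sampling goes back to Maurey [8]. Fine approximation of convex bodies obeys a square-root law [9], [10]. These results do not say what the region of a fading cell requires.

The contributions are the following.

- **Symmetric cells.** With direct communications only, or balanced relayed communications only, we find the optimal exponent in closed form (Theorem 3). In the direct case it is $K_0-\log_{1/(1-p_s)}K_0+O(1)$ for fixed $p_s$. Thus $K_0$ is then right to first order as $\epsilon\to0$.
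- **General cells at coarse precision.** With independent links, the worst-case exponent is $(c+o(1))/\epsilon$ (Theorem 5). The upper bound allows any asymmetry, any finite set of rates and any number of relayed communications. The matching example has only direct ON/OFF links. This is the main result.
- **General cells at fine precision.** The square-root law is tight down to $\epsilon=N^{-3}$, already for a symmetric ON/OFF cell (Theorem 6).
- **The role of independence.** With arbitrary correlation between links, the sharp constant is $1/4$, which exceeds $c$ (Proposition 7).

Section II presents the model. Section III treats the symmetric scenario and Section IV the general one. Section V gives numerical values and Section VI concludes. The proofs are in the appendix.

## II. System Model

### A. Communications and bit rates

The cell has $N=K+U$ communications. Each of the $U$ *UE2BS communications* uses one link. Each of the $K$ *UE2UE communications* uses an uplink and a downlink. We write $h_i\in\{1,2\}$ for the number of links of communication $i$.

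In each slot, link $l$ offers a random rate $R_l$ with finitely many possible values in $[0,1]$. Rates are i.i.d. over time and, except in Proposition 7, independent across links. The scheduler observes them and activates at most one link. A cell is *ON/OFF* if all rates lie in $\{0,1\}$.

### B. Stability region

The stability region $\mathcal R$ is the set of $\lambda\in\mathbb R_+^N$ for which some randomized rule, depending on the current rates, gives every link of each communication $i$ a mean service of at least $\lambda_i$. This is the standard characterization of the closure of the stabilizable rates [3].

The set $\mathcal R$ is compact and convex, and $\sum_i\lambda_i\le1$ on it. It is also *down-closed*: lowering a coordinate toward zero keeps a point in $\mathcal R$. Vector inequalities are componentwise, and $\mu$ *dominates* $\lambda$ if $\mu\ge\lambda$.

### C. Priority policies

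In an ON/OFF cell, let $q_i$ be the probability that all links of communication $i$ are OFF. Counting usable slots shows that every $\lambda\in\mathcal R$ satisfies
$$\sum_{i\in S}h_i\lambda_i\le1-\prod_{i\in S}q_i\qquad\text{for all }S. \tag{1}$$

A UE2UE communication with ON probabilities $p_s,p_d$ is *balanced* if
$$1-(1-p_s)(1-p_d)\le2\min(p_s,p_d).$$
This says that its usable slots can be split evenly between its two links. It is equivalent to the time fraction $\alpha^*$ of [1] lying in $[0,1]$.

A *priority list* $(i_1,\dots,i_k)$ grants each slot to the first listed communication that has an ON link. If all relayed communications are balanced, it yields the point $\mu\in\mathcal R$ with
$$h_{i_j}\mu_{i_j}=(1-q_{i_j})\prod_{j'<j}q_{i_{j'}} \tag{2}$$
and all other coordinates zero. These are the points of [1] with $\alpha=\alpha^*$.

### D. Complexity of an approximation

**Definition 1.** A convex set $\tilde{\mathcal R}\subseteq\mathcal R$ is an *$\epsilon$-approximation* if, for each $\lambda\in\mathcal R$, some point of $\tilde{\mathcal R}$ dominates $\lambda-\epsilon\mathbf 1$. Let $V(\mathcal R,\epsilon)$ be the least number of vertices of a polytope that is an $\epsilon$-approximation. Let $V^*(N,\epsilon)$ be the supremum of $V(\mathcal R,\epsilon)$ over all cells with $N$ communications.

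As in [1], dominated points are not counted. The vertices may be arbitrary points of $\mathcal R$ and need not come from priority lists.

### E. Our approach

Let $\mathcal R^{(k)}$ be the convex hull of the points of $\mathcal R$ with at most $k$ nonzero coordinates. The next lemma reduces the count of vertices to the number of communications that must be active together. A *transversal* of disjoint groups is a set with exactly one member from each group.

**Lemma 2.** *Let $k\ge1$ and $\epsilon,\eta>0$.*

*(a) If $\mathcal R^{(k)}$ is an $\epsilon$-approximation, then*
$$V(\mathcal R,\epsilon+\eta)\le\binom{N+k}{k}\binom{\lfloor1/\eta\rfloor+k}{k}.$$

*(b) Take disjoint groups of $M$ communications each. Suppose that every transversal supports some $\lambda\in\mathcal R$ such that no point of $\mathcal R^{(k-1)}$ dominates $\lambda-(\epsilon+\eta)\mathbf1$. Then*
$$V(\mathcal R,\epsilon)\ge k!\,(M\eta)^k.$$

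*Proof.* See Appendix A.

## III. Symmetric Scenario

### A. Scenario description

The cell is ON/OFF. Every uplink is ON with probability $p_s\in(0,1)$ and every downlink with probability $p_d\in(0,1)$. Put $q=1-p_s$ and $\hat q=(1-p_s)(1-p_d)$, and define
$$\kappa(q,\epsilon)=\Big\lceil\log_q\ \min_{t=0,1,2,\dots}\,(q^t+\epsilon t)\Big\rceil .$$

### B. Optimal exponent

**Theorem 3.** *Fix $p_s,p_d,\epsilon$, and assume that any UE2UE communications are balanced. Let $N\to\infty$ and write $\kappa=\kappa(q,\epsilon)$.*

*(a) If $K=0$, then $V(\mathcal R,\epsilon)=\Theta(N^{\kappa})$.*

*(b) If $U=0$, then $V(\mathcal R,\epsilon)=\Theta(N^{\kappa(\hat q,2\epsilon)})$.*

*(c) If $U=\Omega(N)$, then $V(\mathcal R,\epsilon)$ is $\Omega(N^\kappa)$ and $O(N^{\kappa+1})$. It is $\Theta(N^\kappa)$ if also $p_d\le p_s$.*

*Proof.* See Appendix B.

### C. Comparison with the earlier approximation

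For $\epsilon<p_s$, the minimum defining $\kappa$ is attained at the first $t$ with $p_sq^t\le\epsilon$, which is $t=K_0-1$. Hence
$$\kappa=\big\lceil\log_q\big(q^{K_0-1}+\epsilon(K_0-1)\big)\big\rceil=K_0-\log_{1/q}K_0+O(1),$$
where the $O(1)$ term depends on $p_s$ only.

The analysis in [1] spends the error allowance only on communications omitted from a list. Time-sharing shorter lists lets the listed communications give up $\epsilon$ as well, and the slots they release serve the others.

## IV. General Multi-UE Scenario

This section assumes neither symmetry nor balance, and allows any finite set of rates. We first define the constant $c$, and then treat coarse and fine precision.

### A. The constant

Consider the differential equation
$$2g\,(1-g+gy)\,y'(g)=(1-g)(1-2y)-gy^2,\qquad 0<g\le1. \tag{3}$$
It comes from the following control problem. For a piecewise continuous $\vartheta:[0,\infty)\to[0,1]$, put $Q(t)=e^{-t}$ and define $u$ by
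$$u(0)=0,\qquad \dot u=\big(Q-\vartheta\,(Q+u)\big)^+ . \tag{4}$$

Here $t$ is a position along a priority order, and $Q$ is the fraction of slots that reach it when every user is active. The control $\vartheta$ is the fraction of users kept active, and $u$ is the total service given up so far. If each user gives up $\epsilon$, the number kept active is $\epsilon^{-1}\int\vartheta\,du$.

**Lemma 4.** *Equation (3) has a unique solution $y:(0,1]\to[1/5,1/2]$. The constant $c:=y(1)^2$ satisfies $c<1/4$ and*
$$c=\max_\vartheta\int_0^\infty\vartheta\,du .$$
*The maximum is attained by a decreasing $\vartheta$ for which $u$ is strictly increasing and concave, $u(\infty)\le1/2$, and*
$$Q(t)+u(t)=\exp\Big(-\int_0^t\vartheta\Big).$$

*Proof.* See Appendix C.

### B. Precision versus complexity: coarse precision

**Theorem 5.** *Let $0<\epsilon<1$ and $N\epsilon\ge8$, and put $\Lambda=\ln(N\epsilon)$. For cells with independent links,*
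$$\ln V^*(N,\epsilon)=\left(c+O\Big(\epsilon^{1/3}+\frac{\ln\Lambda}{\Lambda}\Big)\right)\frac{\Lambda}{\epsilon},$$
*with an absolute implied constant. The lower bound is attained by ON/OFF cells with $K=0$.*

*Proof.* See Appendix D.

For fixed $\epsilon$, the worst-case exponent of $N$ is therefore $c/\epsilon+O(\epsilon^{-2/3})$. In comparison, $K_0\sim1/(e\epsilon)$ when $p_s=e\epsilon$.

The upper bound lets each communication take part fractionally, selects the fractions by a fixed point, and then rounds them. Fractional powers of distribution functions, and constants defined by differential equations, are familiar from prophet inequalities [12], [13]. The rounding uses Border's threshold view of feasibility [5] and a Shapley–Folkman type argument [14].

### C. Precision versus complexity: fine precision

**Theorem 6.** *For $N^{-3}\le\epsilon\le8/N$,*
$$\ln V^*(N,\epsilon)=\frac N2\ln\frac1{N\epsilon}+O(N).$$
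*The lower bound is attained by the symmetric ON/OFF cell with $K=0$ and $q=e^{-1/N}$.*

*Proof.* See Appendix E. The upper bound is a short consequence of [10].

The $N!$ full priority lists describe this cell exactly. At $\epsilon=N^{-3}$, no approximation saves more than a factor $2^{O(N)}$ over them.

### D. The role of independence

**Proposition 7.** *If the link rates within a slot may be arbitrarily correlated, the formula of Theorem 5 holds with $1/4$ in place of $c$.*

*Proof.* See Appendix F.

## V. Numerical Results

Integrating (3) numerically from its expansion $y=\frac12-\frac g{16}+\cdots$ gives $y(1)\approx0.3957$ and $c\approx0.1566$. No proof depends on these decimals.

The table compares the exponent of [1] with the optimal exponent for a symmetric cell with $K=0$.

| $p_s$ | $\epsilon$ | $K_0$ | $\kappa$ |
|---|---|---|---|
| 0.5 | $10^{-2}$ | 7 | 4 |
| 0.5 | $10^{-3}$ | 10 | 7 |
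| 0.1 | $10^{-2}$ | 23 | 11 |
| 0.1 | $10^{-3}$ | 45 | 28 |
| 0.03 | $10^{-2}$ | 38 | 12 |

In these examples, the ratio $K_0/\kappa$ is largest when $p_s$ is a small multiple of $\epsilon$.

## VI. Conclusion

We have given matching upper and lower bounds on the number of vertices needed to approximate a TDD stability region. With independent links, the worst-case exponent at coarse precision is about $0.1566/\epsilon$. Multiple rates and relaying do not increase this constant, but correlation between links does. Between $\epsilon$ of order $1/N$ and $\epsilon=N^{-3}$, a square-root law takes over. We have not determined the exact exponent of an individual symmetric cell with unbalanced relayed communications.

## Appendix

### A. Proof of Lemma 2

*Part (a).* Take all points of $\mathcal R$ with at most $k$ nonzero coordinates, each a multiple of $\eta$. Rounding down shows that their convex hull is an $(\epsilon+\eta)$-approximation. There are at most $\binom{N+k}k$ supports. Since the coordinates sum to at most one, each support carries at most $\binom{\lfloor1/\eta\rfloor+k}k$ such points.

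*Part (b).* Let $v_1,\dots,v_V$ be the vertices of an $\epsilon$-approximation. Call a coordinate of $v_j$ *heavy* if it exceeds $\eta$. Each $v_j$ has at most $1/\eta$ heavy coordinates.

Fix a transversal $T$ and its point $\lambda$. Some convex combination $\sum_j\beta_jv_j$ dominates $\lambda-\epsilon\mathbf1$. Let $v_j'\in\mathcal R$ retain only the heavy coordinates of $v_j$ that lie in $T$. Then $\sum_j\beta_jv_j'$ dominates $\lambda-(\epsilon+\eta)\mathbf1$. By hypothesis, some $v_j$ has at least $k$ heavy coordinates in $T$.

For a uniformly random $T$ and a fixed $j$, this event has probability at most $\binom{\lfloor1/\eta\rfloor}{k}M^{-k}\le(M\eta)^{-k}/k!$. A union bound finishes the proof. ∎

Neither part uses independence of the links.

### B. Proof of Theorem 3

Step 1 gives a sufficient condition on the length of the lists. Step 2 verifies it, and Step 3 proves the lower bounds.

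**Step 1. Lists of length $k$.** Consider the convex hull of the at most $N^k$ points (2) given by lists of length $k$. For a numbering of the communications, put $Q_t=\prod_{i\le t}q_i$. We claim that the hull is an $\epsilon$-approximation if, for every numbering,
$$Q_k-Q_t\le\epsilon\sum_{i\le t}h_i\qquad\text{for all }t>k. \tag{5}$$

Otherwise, separation gives $\lambda\in\mathcal R$ and $w\ge0$ such that $\sum_i w_ih_i(\lambda_i-\epsilon)>\sum_iw_ih_i\mu_i$ for every $\mu$ in the hull. Number the communications by decreasing $w_i$, and let $\mu$ be the point of the list $(1,\dots,k)$. By (1), (2) and (5),
$$\sum_{i\le t}h_i(\lambda_i-\epsilon)\le1-Q_{\min(t,k)}=\sum_{i\le t}h_i\mu_i\qquad\text{for every }t.$$
Multiply by $w_t-w_{t+1}\ge0$, with $w_{N+1}=0$, and sum over $t$. This contradicts the choice of $w$.

**Step 2. Verification of (5).** The definition of $\kappa$ gives $q^\kappa-q^t\le\epsilon t$ for every $t$. In case (b), the same inequality with $(\hat q,2\epsilon)$ is exactly (5).

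For (a) and (c), suppose that communications $k+1,\dots,t$ have $s$ links in total. Let $P$ be the probability that at least one of these links is ON. Then $Q_k-Q_t\le q^kP$, and the right side of (5) is at least $\epsilon(k+s)$.

If $K=0$ or $p_d\le p_s$, then $P\le1-q^s$, so $k=\kappa$ works.

In general, retain each communication independently with probability $q$. By balance, a relayed communication is retained and has an ON link with probability at most $2p_sq\le1-q^2$. For a direct communication this probability is at most $1-q$. Hence $qP\le1-q^s$, and $k=\kappa+1$ works.

**Step 3. Lower bounds.** Assume $\kappa\ge1$, as otherwise there is nothing to prove. By the definition of $\kappa$, there are $t\ge1$ and $\eta>0$ with
$$q^{\kappa-1}>q^t+(\epsilon+\eta)t.$$

Form $t$ groups of $\lfloor U/t\rfloor$ direct communications. By (2), each transversal $T$ supports a point of total rate $1-q^t$. By (1), every point of $\mathcal R^{(\kappa-1)}$ has total rate at most $1-q^{\kappa-1}$ on $T$. Lemma 2(b) gives $V=\Omega(U^\kappa)$.

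For (b), use groups of relayed communications. Total rates are then halved and $q$ becomes $\hat q$, so the same argument applies with $(\hat q,2\epsilon)$. ∎

### C. Proof of Lemma 4

Step 1 constructs $y$. Step 2 bounds the value of every control, and Step 3 attains the bound.

**Step 1. Existence.** For $0<g_0<8/9$, solve (3) to the right from $y(g_0)=1/2$. The equation has three useful properties:

- $y'<0$ whenever $y=1/2$.
- $y'>0$ whenever $y=1/4$ and $g<8/9$.
- $2gy'+y=(1-g)(1-y)/(1-g+gy)\ge0$, so $y\sqrt g$ is nondecreasing.

The solution therefore extends to $g=1$ and stays in $[1/5,1/2]$. Solutions do not cross, so they decrease as $g_0\downarrow0$. Their limit solves (3) on $(0,1]$. Since $y\le1/2$, the first property forces $y(1)<1/2$.

**Step 2. An identity.** Put $B(g)=gy^2$ and $A(g)=g(2y-1)$. Equation (3) is equivalent to
$$gB'+(1-g)A'=0. \tag{6}$$

Given a control $\vartheta$, define
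$$g=\frac{Q}{Q+u},\qquad \rho=\frac{\dot u}{Q}=\Big(1-\frac{\vartheta}{g}\Big)^+,\qquad W=QB(g)+uA(g).$$
Then $\vartheta\dot u=Qg\rho(1-\rho)$. By (6), the terms containing $\dot g$ cancel in $\dot W$, which leaves $\dot W=Q(\rho A-B)$. Therefore
$$\vartheta\dot u+\dot W=-Qg\,(\rho-y(g))^2 .$$
We have $W(0)=y(1)^2$ and $|W|\le(Q+u)g=Q\to0$. Integration gives
$$\int_0^\infty\vartheta\,du=y(1)^2-\int_0^\infty Qg\,(\rho-y(g))^2\,dt. \tag{7}$$

**Step 3. The optimal control.** Solve $\dot g=-g(1-g+gy(g))$ with $g(0)=1$. Put $\vartheta=g(1-y(g))$ and $u=Q/g-Q$. Differentiation gives
$$\frac d{dt}(Q+u)=-\vartheta\,(Q+u),\qquad \dot u=Q\,y(g).$$
Thus (4) holds with $\rho=y(g)$, and the value in (7) is $y(1)^2$. The formula for $Q+u$ follows. Moreover, $u$ is strictly increasing and $u(\infty)\le1/2$.

Along this trajectory, (3) gives
$$2\dot y=gy^2-(1-g)(1-2y)\le y^2,\qquad 2\dot\vartheta=\vartheta^2-g<0.$$
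Hence $\vartheta$ decreases, and $\ddot u=Q(\dot y-y)<0$.

Steps 2 and 3 apply to any solution of (3) with values in $[1/5,1/2]$. All such solutions therefore have the same value at $g=1$, and so they coincide. ∎

### D. Proof of Theorem 5

Steps 1 to 3 prove the following claim for every cell, every $\epsilon_1>0$ and every integer $m\ge1$:
$$\mathcal R^{(k)}\ \text{ is an }\Big(\epsilon_1+\frac{\pi^2}{m^2}\Big)\text{-approximation for }\ k=\Big\lfloor \frac c{\epsilon_1}\Big\rfloor+m+2. \tag{8}$$
Step 4 constructs the matching cell, and Step 5 counts vertices.

**Step 1. Reduction to ON/OFF modes.** We may assume that $\Pr[R_l=0]>0$ for every link. Indeed, adding an independent outage of probability $\beta$ to each link gives a region between $(1-\beta)\mathcal R$ and $\mathcal R$. Since $\mathcal R^{(k)}$ is compact, (8) passes to the limit $\beta\to0$.

A *mode* is a pair $\nu=(l,r)$, where $r>0$ is a possible value of $R_l$. Let $E_i$ be the set of modes of communication $i$, and let $i(\nu)$ be the communication of $\nu$. Put
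$$a_\nu=\ln\frac{\Pr[R_l\le r]}{\Pr[R_l<r]}.$$
Let the modes be independently OFF with probabilities $e^{-a_\nu}$. By telescoping, $R_l$ has the law of the largest rate among the ON modes of $l$, taken as zero if there is none.

For $\theta\in[0,1]^N$, and with $z(E)=\sum_{\nu\in E}z_\nu$, define
$$Z(\theta)=\Big\{z\ge0:\ z(E)\le1-\exp\Big(-\sum_{\nu\in E}\theta_{i(\nu)}a_\nu\Big)\ \text{ for all sets of modes }E\Big\}.$$
The set of pairs $(\theta,z)$ with $z\in Z(\theta)$ is convex, because the right sides are concave in $\theta$.

We use two classical facts [2], [11]. First, $Z(\mathbf1)$ is exactly the set of selection probabilities of rules that choose at most one ON mode. Second, each of its points is dominated by a convex combination of *priority vectors*, which belong to the rules that choose the first ON mode in a fixed order.

Say that $z$ *carries* $\lambda\ge0$ if $\lambda_i\le\sum_r r\,z_{(l,r)}$ for every link $l$ of every communication $i$. Then
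$$\lambda\in\mathcal R\iff\text{some }z\in Z(\mathbf1)\text{ carries }\lambda.$$
For the forward direction, record the scheduled link and its rate, which form an ON mode. For the reverse direction, the scheduler samples the modes conditionally on the observed rates. Whenever $(l,r)$ is ON, we have $R_l\ge r$.

**Step 2. Fractional participation.** We show that for each $z\in Z(\mathbf1)$ there are $\theta\in[0,1]^N$ and $\tilde z\in Z(\theta)$ with
$$\sum_i\theta_i\le\frac c{\epsilon_1},\qquad\sum_{\nu\in E_i}(z_\nu-\tilde z_\nu)^+\le\epsilon_1\quad\text{for all }i. \tag{9}$$
The vectors $z$ with this property form a convex down-closed set. It is therefore enough to treat a priority vector.

Lay consecutive intervals $I_\nu$ of lengths $a_\nu$ along $[0,\infty)$, starting at zero and following the priority order. Then $z_\nu$ is the decrease of $Q=e^{-t}$ over $I_\nu$.

Given $\theta$, let $\vartheta=\theta_{i(\nu)}$ on $I_\nu$, and let $\vartheta=1$ after the last interval. Let $u$ solve (4), and let $D_i(\theta)$ be the total increase of $u$ over the intervals of communication $i$. Each $D_i$ is continuous, since (4) is Lipschitz in $u$ and $\theta$. Also, $D_i=0$ when $\theta_i=1$.

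By Brouwer's theorem, the map that sends each $\theta_i$ to $\theta_i+D_i(\theta)-\epsilon_1$, clipped to $[0,1]$, has a fixed point. No coordinate of the fixed point equals one. Hence $D_i\le\epsilon_1$ for all $i$, with equality whenever $\theta_i>0$. By Lemma 4,
$$\epsilon_1\sum_i\theta_i=\sum_i\theta_iD_i=\int_0^\infty\vartheta\,du\le c.$$

Let $\tilde z_\nu$ be the decrease of $\tilde Q=Q+u$ over $I_\nu$. By (4),
$$\frac{d\tilde Q}{dt}=-\min(Q,\vartheta\tilde Q).$$
Thus $\ln\tilde Q$ decreases over $I_\nu$ by some $\tilde a_\nu\in[0,\theta_{i(\nu)}a_\nu]$. The vector $\tilde z$ is the priority vector for the OFF probabilities $e^{-\tilde a_\nu}$, so $\tilde z\in Z(\theta)$. Finally, $z_\nu-\tilde z_\nu$ is the increase of $u$ over $I_\nu$. This proves (9).

Now let $\lambda\in\mathcal R$, and apply (9) to a vector $z$ that carries it. Since all rates are at most one, $\tilde z$ carries $\mu=(\lambda-\epsilon_1\mathbf1)^+$.

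**Step 3. Rounding.** Discard the communications with $\theta_i=0$, which have $\mu_i=0$. For $\gamma\in[0,1]$, put
$$\Psi(\gamma)=\sup_{t\ge0}\,(1-e^{-t}-\gamma t)=1-\gamma+\gamma\ln\gamma,$$
$$b_i(\gamma)=\sum_{\nu\in E_i}\Big(\frac{\tilde z_\nu}{\theta_i}-\gamma a_\nu\Big)^+ .$$
Applying the constraint of $Z(\theta)$ to the set of modes with a positive summand gives $\sum_i\theta_ib_i(\gamma)\le\Psi(\gamma)$.

Let $G=\{\sin^2(j\pi/2m):0\le j\le m\}$. Then $\theta$ lies in the polytope
$$\Big\{\xi:\ 0\le\xi_i\le1,\quad\sum_i\xi_i\le \frac c{\epsilon_1},\quad\sum_i\xi_ib_i(\gamma)\le\Psi(\gamma)\ \text{ for }\gamma\in G\Big\}.$$
There are $m+2$ constraints besides the bounds on single coordinates. Each vertex $\xi$ therefore has at most $m+2$ fractional coordinates, and at most $k$ nonzero ones.

For such a vertex, define
$$z^\xi_\nu=\frac{\xi_{i(\nu)}}{\theta_{i(\nu)}}\tilde z_\nu,\qquad\mu_i^\xi=\frac{\xi_i}{\theta_i}\mu_i .$$
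Both links of a relayed communication are scaled by the same factor, so $z^\xi$ carries $\mu^\xi$.

Fix a set of modes $E$, and put $t=\sum_{\nu\in E}a_\nu$ and $x=e^{-t}$. For every $\gamma\in G$,
$$z^\xi(E)\le\Psi(\gamma)+\gamma t=1-\gamma+\gamma\ln\frac\gamma x\le1-x+\frac{(\gamma-x)^2}{x}.$$
Write $x=\sin^2\varphi$ with $\varphi\in(0,\pi/2]$, and round $\varphi$ away from $\pi/4$ to a multiple of $\pi/2m$. The corresponding $\gamma\in G$ satisfies
$$|\gamma-x|\le\frac{\pi}{2m}\sin2\varphi=\frac\pi m\sqrt{x(1-x)}.$$
With $\delta=\pi^2/m^2$, we obtain $z^\xi(E)\le(1+\delta)(1-x)$. Hence $z^\xi/(1+\delta)\in Z(\mathbf1)$ and $\mu^\xi/(1+\delta)\in\mathcal R$.

The vector $\theta$ is a convex combination of vertices $\xi$, and $\mu^\xi$ is linear in $\xi$. It follows that $\mu/(1+\delta)\in\mathcal R^{(k)}$. This point dominates $\lambda-(\epsilon_1+\delta)\mathbf1$, which proves (8).

**Step 4. A matching cell.** Let $0<\epsilon_1<c$, and take the optimal pair $(\vartheta,u)$ of Lemma 4. Let $n$ be the largest integer with $n\epsilon_1<u(\infty)$. Since $c\le u(\infty)\le1/2$, we have $1\le n\le1/(2\epsilon_1)$.

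Define $t_0,\dots,t_n$ by $u(t_j)=j\epsilon_1$, and put $a_j=t_j-t_{j-1}$. Concavity of $u$ gives $a_1\le\dots\le a_n$. The cell has $n$ groups of $M=\lfloor N/n\rfloor$ direct ON/OFF communications, and the OFF probability in group $j$ is $e^{-a_j}$. Any remaining communications are arbitrary direct ON/OFF ones.

Fix a transversal and label its members $1,\dots,n$ by group. Its priority list gives the point $\lambda$ with $\lambda_j=Q(t_{j-1})-Q(t_j)$. With the convention $1/a_{n+1}=0$, define
$$\Phi(x)=\sum_{j=1}^n\Big(\frac1{a_j}-\frac1{a_{j+1}}\Big)\ln\frac1{1-x_1-\dots-x_j}.$$
This function is convex and nondecreasing in each coordinate.

Suppose that the support of $x\in\mathcal R$ meets the transversal in $S$. By (1), the $j$th logarithm is at most $\sum_{i\in S,\,i\le j}a_i$. Exchanging the sums gives $\Phi(x)\le|S|$. By convexity, $\Phi\le k-1$ on $\mathcal R^{(k-1)}$ for every $k\ge1$.

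At $x=\lambda-\epsilon_1\mathbf1$, we have
$$1-x_1-\dots-x_j=Q(t_j)+u(t_j)=\exp\Big(-\int_0^{t_j}\vartheta\Big).$$
The control $\vartheta$ decreases, and $u(\infty)-u(t_n)\le\epsilon_1$. Therefore
$$\Phi(\lambda-\epsilon_1\mathbf1)=\sum_{j=1}^n\frac1{a_j}\int_{t_{j-1}}^{t_j}\vartheta\,dt\ \ge\ \sum_{j=1}^n\vartheta(t_j)\ \ge\ \frac1{\epsilon_1}\int_{t_1}^\infty\vartheta\,du\ \ge\ \frac c{\epsilon_1}-1 .$$
For $k=\lceil c/\epsilon_1\rceil-1$, it follows that no point of $\mathcal R^{(k-1)}$ dominates $\lambda-\epsilon_1\mathbf1$.

**Step 5. Counting vertices.** Put $\eta=\epsilon/\Lambda\le\epsilon/2$.

For the upper bound, apply (8) with
$$m=\lceil2\pi\epsilon^{-2/3}\rceil,\qquad\epsilon_1=\epsilon-\eta-\epsilon^{4/3}/4\ \ge\ \epsilon/4.$$
Then $\mathcal R^{(k)}$ is an $(\epsilon-\eta)$-approximation, with $c\le k\epsilon\le c+O(\epsilon^{1/3}+1/\Lambda)$. Lemma 2(a) gives
$$\ln V\le k\ln\Big(e+\frac{eN}k\Big)+k\ln\Big(e+\frac e{k\eta}\Big)\le k\,\big(\Lambda+\ln\Lambda+O(1)\big).$$

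For the lower bound, we may assume that $\epsilon$ is below an absolute constant, since otherwise the error term makes the claim trivial. Apply Step 4 with $\epsilon_1=\epsilon+\eta$. Then $k\epsilon=c-O(\epsilon+1/\Lambda)$, $k\epsilon\ge c/2$ and $M\ge N\epsilon$. Lemma 2(b) gives
$$\ln V\ge k\ln\frac{kM\eta}e\ge k\,\big(\Lambda-\ln\Lambda-O(1)\big).$$
These two bounds prove the theorem. ∎

### E. Proof of Theorem 6

**Step 1. Upper bound.** Naszódi, Nazarov and Ryabogin [10] prove the following. If $C\subset\mathbb R^d$ is a convex body with centroid at the origin and $0<\delta<1/2$, then some polytope $P$ with at most $e^{O(d)}\delta^{-(d-1)/2}$ vertices satisfies $(1-\delta)C\subseteq P\subseteq C$.

The region $\mathcal R$ is covered by at most $\binom{2N}N\le4^N$ grid cubes of side $1/N$. Apply the cited result with $\delta=N\epsilon/20$ to the intersection of $\mathcal R$ with each cube, working in its affine hull and about its centroid. The contraction changes each coordinate by at most $\delta/N\le\epsilon$. The convex hull of all the resulting vertices is thus an $\epsilon$-approximation with at most $e^{O(N)}(N\epsilon)^{-N/2}$ vertices.

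**Step 2. Orders served by one vertex.** In the stated cell, (1) reads $\lambda(S)\le f(|S|)$, where $f(j)=1-e^{-j/N}$ and $\lambda(S)=\sum_{i\in S}\lambda_i$.

For an order $\sigma$, let $\sigma(i)$ be the position of $i$, and let $S_j^\sigma$ be the set of the first $j$ communications. The point (2) of this order has $\mu(S_j^\sigma)=f(j)$ for every $j$. Any $\epsilon$-approximation therefore has a vertex $v$ with
$$\sum_{j=1}^N\big(f(j)-v(S_j^\sigma)\big)\le\epsilon N^2.$$
We say that such a vertex *serves* $\sigma$.

Suppose that $v$ serves both $\sigma$ and $\tau$, and put $d_j=|S_j^\sigma\setminus S_j^\tau|$. Applying (1) to the union and the intersection of the two sets gives
$$2f(j)-v(S_j^\sigma)-v(S_j^\tau)\ \ge\ 2f(j)-f(j+d_j)-f(j-d_j)\ \ge\ \frac{d_j^2}{eN^2}.$$
Hence $\sum_jd_j^2\le2e\epsilon N^4$. By the Cauchy–Schwarz inequality,
$$\sum_i|\sigma(i)-\tau(i)|=2\sum_jd_j\le ND,\qquad\text{where } D=5\sqrt{\epsilon N^3}\ge5.$$

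**Step 3. Counting.** At most $2^N\binom{\lfloor ND\rfloor+N}{N}\le(2e(D+1))^N$ vectors in $\mathbb Z^N$ have $\ell_1$ norm at most $ND$. This bounds the number of orders served by one vertex. All $N!$ orders must be served, so
$$V\ge\frac{N!}{(2e(D+1))^N}\ge\big(12e^2\sqrt{N\epsilon}\big)^{-N}.\qquad∎$$

### F. Proof of Proposition 7

**Step 1. Upper bound.** For $\lambda\in\mathcal R$, put $\theta_i=(1-\epsilon_1/\lambda_i)^+$, with $\theta_i=0$ if $\lambda_i=0$. Then $\theta_i\le\lambda_i/(4\epsilon_1)$. So $\theta$ is a convex combination of 0/1 vectors with at most $k=\lceil1/(4\epsilon_1)\rceil$ ones. Multiplying these vectors coordinatewise by $\lambda$ shows that $(\lambda-\epsilon_1\mathbf1)^+\in\mathcal R^{(k)}$. Hence (8) holds with $1/4$ in place of $c$.

**Step 2. Lower bound.** For $\epsilon_1\le1/2$, take $n=\lfloor1/(2\epsilon_1)\rfloor$ groups of $\lfloor N/n\rfloor$ direct ON/OFF communications. In each slot, one uniformly chosen group is ON and the other groups are OFF.

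Each transversal supports the point $\lambda$ with all its $n$ coordinates equal to $1/n$. On the transversal, $\lambda-\epsilon_1\mathbf1$ sums to at least $1/2$, while a point of $\mathcal R^{(k-1)}$ sums to at most $(k-1)/n$. Thus no such point dominates $\lambda-\epsilon_1\mathbf1$ when $k=\lceil n/2\rceil=1/(4\epsilon_1)+O(1)$.

Step 5 of Appendix D now applies with $1/4$ in place of $c$. ∎
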